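# The Cost of Past Decisions in an Evolving Product Line: Worst-Case Guarantees for Quality and Prices under Multinomial Logit Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem Definition** A firm builds a product line launch by launch, without knowing which products will follow. Demand is multinomial logit (MNL) with price-quality interaction and stable preferences. Quality is fixed at launch. Afterwards a product is frozen, may be retired, or may be repriced. We ask how far profit can fall below the *clean-slate* profit, which the firm would earn by redesigning the whole line.

**Academic/Practical Relevance** Li, Webster and Yu (2020) solve a single launch, taking the existing products as given. In an evolving line, those products are the outcome of earlier launches.

**Methodology** We study the worst-case ratio of clean-slate profit to realized profit. The parameter is $\kappa$, the ratio of the largest to the smallest price sensitivity.

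**Results** With frozen products, optimizing each launch myopically has ratio exactly $1+\kappa$. The best deterministic ratio is within an additive 3 of the solution $\lambda$ of $\lambda^\lambda=\kappa$. For general convex costs, the myopic ratio is within 1 of $\sqrt{\kappa/e}$ with retirement and within 1 of $\sqrt{\kappa/(2e)}$ with repricing. In both regimes a simple policy has ratio at most 2, which is optimal among deterministic policies as $\kappa\to\infty$. Without the interaction, the myopic ratio with retirement is at most $1.318$, and we determine its exact supremum over $\kappa$.

**Managerial Implications** Repricing cannot always repair myopic quality choices. A firm that can retire or reprice products secures half of the clean-slate profit by designing each new product as if the older ones could be redesigned too.

**Keywords:** *Pricing, Multinomial Logit, Product Line Design, Competitive Analysis*

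## 1 Introduction

Product lines are seldom designed all at once. A hotel adds a package to rooms whose rates are already published. A phone maker fixes the specifications of a new model while last year's model is still on sale. Each launch is planned around earlier decisions, and it constrains the next launch in turn.

Li et al. (2020) show how to choose the quality and prices of new products under MNL demand, given the existing ones. Suppose a firm applies their solution at every launch. We call this the *myopic policy*. How good is the line it ends up with, and could another policy do better without forecasting future products?

The difficulty is that optimal markups rise with the profit of the line. When quality reduces price sensitivity, optimal quality rises as well. Early products are therefore too cheap and too basic for the line they eventually belong to.

We consider three regimes. In a *frozen* line, launched products cannot be changed. With *retirement*, they can be withdrawn. With *repricing*, their prices can be reset at every launch. Table 1 summarizes the results for convex costs and price sensitivities that differ by a factor of at most $\kappa$. Here $\lambda^\lambda=\kappa$, so that $\lambda\sim\ln\kappa/\ln\ln\kappa$.

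Table 1: Worst-Case Ratio of Clean-Slate Profit to Realized Profit.

| Regime | Myopic | Myopic, no interaction | Best deterministic policy |
|---|---|---|---|
| Frozen | $1+\kappa$ | $1+\kappa$ | in $[\lambda-3,\ \max\{2,\lambda\}]$ |
| Retirement | in $[\sqrt{\kappa/e},\ 1+\sqrt{\kappa/e}]$ | $\le 1.317\ldots$, tight as $\kappa\to\infty$ | $\le2$, tight as $\kappa\to\infty$ |
| Repricing | in $[\sqrt{\kappa/(2e)},\ 1+\sqrt{\kappa/(2e)}]$ | $1$ | $\le2$, tight as $\kappa\to\infty$ |

We make three contributions. First, we determine the worst-case ratio of the myopic policy in each regime, exactly or to within 1. Second, we give policies that are far better for large $\kappa$, with nearly matching lower bounds. Third, we identify the cause of the square-root loss. It disappears without the price-quality interaction. It also disappears under the cost curvature condition that Li et al. (2020) use to obtain a unique solution.

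Section 2 discusses related work. Section 3 contains the model, the results and an example, and Section 4 concludes. Proofs are in the appendix.

## 2 Literature Review

Static MNL pricing is well understood. Profit is not concave in prices (Hanson and Martin, 1996), but it is concave in choice probabilities, and optimal markups are determined by one scalar (Dong et al., 2009; Li and Huh, 2011; Gallego and Wang, 2014). Zhu et al. (2026) accommodate constraints such as a limit on the number of price changes. Li et al. (2020) introduce the model we use. They compare the decisions at one launch with and without existing products, and they mention retirement and repricing as options. They do not study a sequence of launches.

A second stream builds assortments over time. Davis et al. (2015) add products gradually from a known catalog with fixed revenues. Chan and Farias (2009) prove a factor-2 guarantee for myopic policies in stochastic depletion problems, including a product line problem with changing demand. Closest to our setting, Goyal et al. (2023) irrevocably accept or reject arriving products under MNL demand and obtain tight prophet inequalities. Their products have exogenous revenues drawn from known distributions. In our problem the firm chooses price and quality and has no distributional information. Moorthy and Png (1992) show in a screening model that launching the high-end product first limits cannibalization. Corollary 1 is a logit counterpart of that advice.

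Competitive ratios in revenue management usually concern arriving customers and limited inventory (e.g., Ma and Simchi-Levi, 2020). We borrow several ideas from the algorithms literature. The linearization of a ratio objective is that of Dinkelbach (1967). Algorithm 1 does just enough to maintain a target ratio, like the threat-based policies of El-Yaniv et al. (2001). Lemma 2 is weak duality for a factor-revealing linear program in the sense of Jain et al. (2003). Retirement plays the role of free disposal in Feldman et al. (2009). We know of no earlier worst-case bounds for the problem studied here.

## 3 Model

Product $i$ with quality $x\in[0,x_i^+]$ and price $p$ has mean utility $a_i+x-b_ip+\beta_ixp$, where $\beta_i\ge0$. Its price sensitivity is $s_i(x)=b_i-\beta_ix>0$. The unit cost $c_i(x)$ is nonnegative, nondecreasing, convex and twice differentiable. At markup $m=p-c_i(x)\ge0$, the product has attraction

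$$v_i(x,m)=e^{a_i+x-s_i(x)(c_i(x)+m)}.$$

A line earns $\sum_i m_iv_i/(1+\sum_iv_i)$. A product of *fixed quality* is represented by $x_i^+=0$ and $\beta_i=0$.

The line starts empty. At epoch $k=1,2,\ldots$, a finite nonempty batch $I_k$ is revealed, and the firm chooses its qualities and prices. Let $N_k=I_1\cup\dots\cup I_k$. The firm knows only that all sensitivities will lie in an interval $[\underline s,\kappa\underline s]$. The value of $\underline s$ depends on the monetary unit, which we choose freely in the proofs.

A line earns at least $\theta$ if and only if $\sum_i(m_i-\theta)v_i\ge\theta$. For $\theta\ge0$, define

$$\phi_i(\theta,x)=\max_m\,(m-\theta)v_i(x,m)=\frac{e^{a_i+x-1-s_i(x)(c_i(x)+\theta)}}{s_i(x)},\qquad f_i(\theta)=\max_x\phi_i(\theta,x).$$

A *$\theta$-design* consists of a maximizing quality $x$ and the markup $\theta+1/s_i(x)$. Its attraction is $s_i(x)f_i(\theta)$. Any function $Ae^{-s\theta}$ with $A,s>0$ is the $f_i$ of a fixed-quality product. In general,

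$$f_i(\theta+z)\le e^{-\underline sz}f_i(\theta)\quad\text{for } z\ge0. \tag{1}$$

The clean-slate profit $t_k$ is the unique solution of

$$\theta=F_k(\theta):=\sum_{i\in N_k}f_i(\theta).$$

The realized profit $\pi_k$ is the unique solution of $\theta=L_k(\theta):=\sum_{i\in N_k}\ell_i(\theta)$, where

$$\ell_i(\theta)=\begin{cases}(m_i-\theta)v_i&\text{in a frozen line,}\\ (m_i-\theta)^+v_i&\text{with retirement,}\\ \phi_i(\theta,x_i)&\text{with repricing.}\end{cases}$$

Set $t_0=\pi_0=0$. With retirement, the firm keeps the products whose markups exceed $\pi_k$ (cf. Talluri and van Ryzin, 2004). Since $\pi_k$ is then nondecreasing, a retired product is never wanted again.

The *ratio* of a policy is the supremum of $t_k/\pi_k$ over all product streams and epochs. For a randomized policy, we replace $\pi_k$ by its expectation.

The myopic policy maximizes $\pi_k$ at epoch $k$. Its profit solves $\theta=L_{k-1}(\theta)+\sum_{i\in I_k}f_i(\theta)$, and each new product receives a $\pi_k$-design. In a frozen line, this is the solution of Li et al. (2020).

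### 3.1 Frozen Product Lines

**Theorem 1.** *In a frozen line, the myopic policy has ratio exactly $1+\kappa$. The lower bound holds with fixed qualities.*

Even with equal price sensitivities, a sequence of optimal launches can lose nearly half of the profit. In the worst case, many price-sensitive products arrive first and then draw customers away from a late premium product. The reverse order removes the dependence on $\kappa$.

**Corollary 1.** *Suppose that all $\beta_i=0$ and that products enter a frozen line one at a time, in nondecreasing order of $b_i$. Then the myopic policy satisfies $t_k\le2\pi_k$.*

A firm that cannot choose the order can instead hold demand back for later products. Let $\lambda\ge1$ solve $\lambda^\lambda=\kappa$.

**Algorithm 1.** *(Pacing)* Let $C=\max\{2,\lambda\}$. At epoch $k$:

1. Compute $t_k$ and a $t_k$-design for each new product.
2. Raise the new markups by a common amount $z\ge0$, chosen so that the line earns $t_k/C$.

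**Theorem 2.** *In a frozen line:*

*(i) Algorithm 1 is well defined and has ratio $\max\{2,\lambda\}$.*

*(ii) Every deterministic policy has ratio at least $\lambda-3$.*

*(iii) Every randomized policy has ratio $\Omega(\ln\kappa/\ln\ln\kappa)$ as $\kappa\to\infty$.*

*Both lower bounds hold with fixed qualities.*

For $\kappa=4$, $27$ and $256$, pacing has ratios $2$, $3$ and $4$. The myopic ratios are $5$, $28$ and $257$.

### 3.2 Retirement and Repricing

If $\beta_i=0$, the quality that maximizes $\phi_i(\theta,\cdot)$ does not depend on $\theta$ (Li et al., 2020, Theorem 4). The myopic policy with repricing then attains the clean-slate profit. With the interaction, its ratio is unbounded in $\kappa$.

**Theorem 3.** *Let $\sigma=1$ with retirement and $\sigma=2$ with repricing. The ratio of the myopic policy lies between $\sqrt{\kappa/(\sigma e)}$ and $1+\sqrt{\kappa/(\sigma e)}$. The lower bound holds with linear costs and common values of $b_i$, $\beta_i$ and $x_i^+$.*

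In the worst case, every product has a basic and a premium version. The basic version is better at each launch, but a line of premium versions would be far more profitable. Sufficient cost curvature prevents this. The following condition is the weak form of Assumption 2 in Li et al. (2020), and we impose it only where stated.

**Assumption 1.** *For all $i$ and $x\in[0,x_i^+]$, $\ s_i(x)c_i''(x)\ge3\beta_ic_i'(x)$.*

Let $E_1(y)=\int_y^\infty e^{-u}u^{-1}du$, and let $\delta=0.317\ldots$ be the unique solution of $E_1(\delta)=e\delta$.

**Theorem 4.** *(i) If all $\beta_i=0$, the myopic policy with retirement has ratio at most $1+\delta$. No smaller constant is valid for all $\kappa$, even with fixed qualities.*

*(ii) Under Assumption 1, the myopic policy with retirement or repricing has ratio at most 2.*

Thus, when only prices are optimized, retirement raises the myopic guarantee from a fraction $1/(1+\kappa)$ of the clean-slate profit to more than 75.8%.

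For general convex costs, a small change to the myopic policy restores a constant guarantee. The firm designs for the profit that it could have earned.

**Algorithm 2.** *(Clean-Slate Design)* At epoch $k$:

1. Compute $t_k$ and give each new product a $t_k$-design.
2. Retire or reprice products optimally, as the regime permits.

**Theorem 5.** *With retirement or repricing:*

*(i) Algorithm 2 has ratio at most 2 for every $\kappa$.*

*(ii) For every $\rho<2$ and all sufficiently large $\kappa$, every deterministic policy has ratio greater than $\rho$, even with linear costs.*

Algorithm 2 does not need to know $\kappa$. By part (ii), the freedom to reset every price yields no better deterministic guarantee than retirement does, in the limit of large $\kappa$.

**Example**

Table 2 follows four launches with fixed quality and zero cost. After the fourth, the myopic policy earns 71% of the clean-slate profit in a frozen line and 97% with retirement.

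Table 2: Profit after Each Launch.

| $k$ | $a_k$ | $b_k$ | Myopic, frozen | Myopic, retirement | Clean slate |
|---|---|---|---|---|---|
| 1 | $2$ | 4 | 0.25 | 0.25 | 0.25 |
| 2 | $3+\ln2$ | 4 | 0.50 | 0.50 | 0.53 |
| 3 | $4+\ln4$ | 4 | 0.75 | 0.80 | 0.84 |
| 4 | $2+\ln2$ | 1 | 1.00 | 1.37 | 1.41 |

## 4 Conclusion and Discussion

A sequence of optimal launches need not produce a good product line. In a frozen line, the remedy is to price early products high or to launch the least price-sensitive products first. When products can be retired or repriced, an unbounded loss can arise only through the price-quality interaction. Designing for the clean-slate profit limits that loss to a factor of two.

These are worst-case statements for stable preferences. The lower bounds use long streams with high purchase probabilities. Pacing earns exactly its guarantee, so it can trail the myopic policy on benign streams. We leave open the exact optimal ratios for small $\kappa$, and whether randomization improves on 2 with retirement or repricing.

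## A Appendix

In a frozen line, let $D_k=1+\sum_{i\in N_k}v_i$. Then

$$\theta-L_k(\theta)=D_k(\theta-\pi_k). \tag{2}$$

Under the myopic policy, $\pi_k$ is strictly increasing. For $i\in I_k$ we then write $\tau_i=\pi_k$ and $w_i=f_i(\tau_i)$. Throughout, $s_i$ denotes the sensitivity at the chosen quality.

### A.1 Proof of Theorem 1 and Corollary 1

*Proof.* Let sensitivities lie in $[1,\kappa]$, and put $\Delta_k=\pi_k-\pi_{k-1}$. By (2), $\sum_{i\in I_k}w_i=D_{k-1}\Delta_k$. Since $v_i=s_iw_i$, we have $D_k\le D_{k-1}(1+\kappa\Delta_k)$, and so $D_k\le e^{\kappa\pi_k}$. By (1),

$$F_n((1+\kappa)\pi_n)\le\sum_{k\le n}D_{k-1}\Delta_ke^{-\kappa\pi_n}\le\pi_n.$$

Hence $t_n\le(1+\kappa)\pi_n$.

In the setting of Corollary 1, $D_{k-1}=\prod_{j<k}(1+b_j\Delta_j)\le e^{b_k\pi_n}$. Thus $f_k(2\pi_n)\le D_{k-1}\Delta_ke^{-b_k\pi_n}\le\Delta_k$, which gives $t_n\le2\pi_n$.

For the lower bound, fix $T>0$ and let $\Delta=T/n$. Launch the fixed-quality products

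$$f_k(\theta)=\Delta(1+\kappa\Delta)^{k-1}e^{-\kappa(\theta-k\Delta)},\qquad k=1,\ldots,n.$$

By (2) and induction, $\pi_k=k\Delta$ and $D_k=(1+\kappa\Delta)^k$. Then launch $f_{n+1}(\theta)=D_ne^{T+1-\theta}$, so that $\pi_{n+1}=T+1$. From $t_{n+1}\ge f_{n+1}(t_{n+1})$,

$$t_{n+1}+\ln t_{n+1}\ge T+1+\ln D_n.$$

The right side tends to $(1+\kappa)T+1$ as $n\to\infty$. Letting $T\to\infty$ gives the ratio $1+\kappa$. □

### A.2 Proof of Theorem 2

*Proof.* **(i)** Let sensitivities lie in $[1,\kappa]$, and put $\eta=1-1/C$. We show by induction that Step 2 is feasible and that

$$D_k^{C-1}\le1+\kappa\eta t_k. \tag{3}$$

This holds for $k=0$. Assume it for $k-1$, and write $t=t_{k-1}$ and $\Delta=t_k-t>0$. Since $C\ge2$ and $C^C\ge\kappa$, Bernoulli's inequality gives

$$[C(1+2\eta t)]^{C-1}\ge C^{C-1}\big(1+2(C-1)\eta t\big)\ge1+\kappa\eta t.$$

Hence $D_{k-1}\le C(1+2\eta t)$. By (1),

$$\sum_{i\in I_k}f_i(t_k)=t_k-F_{k-1}(t_k)\ge t_k-te^{-\Delta}\ge\Delta\Big(1+\frac t{1+\Delta}\Big).$$

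At $z=0$, we have $(m_i-t_k/C)v_i=f_i(t_k)(1+s_i\eta t_k)$. Using $s_i\ge1$ and $1+\eta t_k\ge\eta(1+\Delta)$,

$$\sum_{i\in I_k}(m_i-t_k/C)v_i\ge\Delta\Big(1+\frac t{1+\Delta}\Big)(1+\eta t_k)\ge\Delta(1+2\eta t)\ge\frac{D_{k-1}\Delta}C.$$

By (2) and $\pi_{k-1}=t/C$, the line earns at least $t_k/C$ at $z=0$. As $z\to\infty$, its profit tends to $t/C$. The required $z$ therefore exists.

At that $z$, the sum $\sum_{i\in I_k}(m_i-t_k/C)v_i$ equals $D_{k-1}\Delta/C$, and each $m_i-t_k/C$ is at least $\eta t_k+1/\kappa$. Therefore

$$(C-1)\ln\frac{D_k}{D_{k-1}}\le(C-1)\frac{D_k-D_{k-1}}{D_{k-1}}\le\frac{\kappa\eta\Delta}{1+\kappa\eta t_k}\le\ln\frac{1+\kappa\eta t_k}{1+\kappa\eta t},$$

which proves (3).

**(ii)** Let sensitivities lie in $[1/\kappa,1]$, and suppose that a deterministic policy has finite ratio $C\ge1$. It suffices to show $\kappa\le(C+3)^{C+3}$. Put

$$h=2\ln(C+1)>1,\qquad X=\frac{\kappa}{C(C+1)h}.$$

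From $\ln u\le1+u/e^2$ we get $eh\le C+8$, and hence

$$eC(C+1)h\le(C+3)^3. \tag{4}$$

If $X\le1$, we are done. Otherwise, let $T=h(X-1)$ and $U=(C+1)T+Ch$. Note that $T<U\le(C+1)hX=\kappa/C$.

Let $u_k=kT/n$, and launch the fixed-quality products

$$f_k(\theta)=(u_ke^{u_k}-u_{k-1}e^{u_{k-1}})e^{-\theta}\quad(k\le n),\qquad f_{n+1}(\theta)=Ue^{(U-\theta)/\kappa}.$$

Then $t_k=u_k$ for $k\le n$, and $t_{n+1}\ge U$. The guarantee of the policy implies that, for every $y\in(0,T]\cup\{U\}$,

$$\sum_{k\le n+1:\ u_{k-1}<y}(m_k-y/C)v_k\ge y/C. \tag{5}$$

We average these inequalities. Let $Y\in(0,T]\cup\{U\}$ be random, with

$$\Pr(Y>u)=G(u):=(1+u/h)^{-1-1/C}\quad\text{for }0\le u\le T.$$

The function $G(u)\big((C+1)u+Ch\big)$ has derivative $uG'(u)$ and equals $G(T)U$ at $u=T$. Hence $E[Y\mid Y>u]=(C+1)u+Ch$. Taking expectations in (5) and using the definition of $f_k$,

$$h\le\sum_{k=1}^{n+1}G(u_{k-1})\,f_k\big((1+1/C)u_{k-1}+h\big).$$

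The last term is at most $G(T)Ue^{U/\kappa}\le(C+1)h(e/X)^{1/C}$. As $n\to\infty$, the sum of the other terms tends to

$$\int_0^TG(u)(1+u)e^{-u/C-h}\,du\le hCe^{-h}\le\frac h{C+1},$$

where we used $G(u)(1+u)\le h$. It follows that $C/(C+1)\le(C+1)(e/X)^{1/C}$. Thus

$$X\le e\big((C+1)^2/C\big)^C\le e(C+3)^C,$$

and (4) gives $\kappa\le(C+3)^{C+3}$.

**(iii)** Let $n=1+\lfloor\log_2\kappa\rfloor\ge2$. For $k=1,\ldots,n$, let product $k$ have attraction $ne^{-m/2^k}$. Offering it alone at attraction 1 shows that $t_k\ge2^{k-1}\ln n$.

For any markups, $D_n\le1+n^2$ and $\pi_k\le\sum_{j\le k}2^jv_j\ln(n/v_j)/D_j$. Also, $v\ln(n/v)\le2v\ln n+1/n$ and $\sum_jv_j/D_j\le\ln D_n$. Therefore

$$\sum_{k=1}^n\frac{\pi_k}{t_k}\le\frac4{\ln n}\sum_{j=1}^n\frac{v_j\ln(n/v_j)}{D_j}\le8\ln(1+n^2)+\frac4{\ln n}.$$

Taking expectations, some epoch has $E[\pi_k]/t_k=O(\ln n/n)$. □

### A.3 Proof of Theorem 3

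The first lemma shows that linear costs produce products with two arbitrary versions.

**Lemma 1.** *Let $r_0>r_1>0$ and $A_0,A_1,\bar\theta>0$. There is a product with $x^+=1$, $b=r_0$, $\beta=r_0-r_1$ and linear cost such that $\phi(\theta,j)=A_je^{-r_j\theta}$ for $j=0,1$. Moreover, for each $x\in(0,1)$ there is a $j\in\{0,1\}$ with $\phi(\cdot,x)<\phi(\cdot,j)$ throughout $[0,\bar\theta]$.*

*Proof.* Let $c(x)=c_0+c_1x$ and $\alpha(x)=a+x-s(x)c(x)$. Then $\alpha$ is quadratic with leading coefficient $\beta c_1$, and $\alpha(1)-\alpha(0)=1+\beta c_0-r_1c_1$. For every large $c_1$, we can therefore choose $c_0\ge0$ and $a$ so that $\alpha(j)=1+\ln(r_jA_j)$ for $j=0,1$. This gives the required endpoint values, and

$$\ln\phi(\theta,x)=\psi(\theta,x)-\beta c_1x(1-x),$$

where $\psi$ is smooth and independent of $c_1$. Take $\beta c_1>2\max|\partial\psi/\partial x|$, with the maximum over $[0,\bar\theta]\times[0,1]$. Then each interior $x$ is strictly dominated by a nearest endpoint. □

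We call $x=0$ the *basic* version and $x=1$ the *premium* version.

Let $K(z)=(1-z)^+$ with retirement and $K(z)=e^{-z}$ with repricing, so that $\int_0^\infty K=\sigma/2$. Under the myopic policy, $\ell_i(\theta)=w_iK(s_i(\theta-\tau_i))$.

**Lemma 2.** *Under the myopic policy with retirement or repricing, every nonnegative measure $\mu$ on $(0,\pi_n]$ satisfies*

$$\sum_{i\in N_n}w_i\int_{[\tau_i,\pi_n]}K(s_i(\theta-\tau_i))\,d\mu(\theta)\le\int\theta\,d\mu(\theta).$$

*Proof.* Given $\theta$, let $k\ge0$ be the last epoch with $\pi_k\le\theta$. Then $\sum_{i:\tau_i\le\theta}\ell_i(\theta)=L_k(\theta)\le L_k(\pi_k)\le\theta$. Integrate with respect to $\mu$. □

*Proof of Theorem 3.* Let sensitivities lie in $[1/\kappa,1]$, and put $T=\pi_n$. Let $\mu$ consist of a unit mass at $T$ and the density $2/\sigma$ on $(0,T)$. Both choices of $K$ are nonincreasing and satisfy $K(u)+(2/\sigma)\int_0^uK\ge1$ for $u\ge0$. Since $s_i\le1$, Lemma 2 gives $\sum_iw_i\le T+T^2/\sigma$.

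Suppose that $\rho=t_n/T>1$. By (1), $\rho T\le e^{-(\rho-1)T/\kappa}(T+T^2/\sigma)$. With $y=T/\sigma$ and $q=\sigma(\rho-1)/\kappa$, this reads

$$\rho e^{qy}\le1+y.$$

Since $e^{qy}\ge1+qy$, we obtain $\rho q<1$. Since $q(1+y)\le e^{q(1+y)-1}$, we also obtain $\rho q\le e^{q-1}$. Hence

$$1/e\ge\rho qe^{-q}\ge\rho q(1-q)\ge(\rho-1)q=\sigma(\rho-1)^2/\kappa,$$

which is the upper bound.

The lower bound is trivial for $\kappa=1$. For $\kappa>1$, fix $T>\sqrt{\sigma e\kappa}$ and let $\Delta=T/n$. Define $w_1,\ldots,w_n$ recursively by

$$\sum_{j\le k}w_jK((k-j)\Delta)=k\Delta. \tag{6}$$

Since $K$ is nonincreasing and $K(0)=1$, each $w_k\ge\Delta$. By Lemma 1 with $\bar\theta=T$, let product $k$ have basic version $w_ke^{-(\theta-k\Delta)}$ and premium version $w_ke^{-\theta/\kappa}$.

At $\theta=k\Delta$, the basic version is the unique best quality. By (6) and induction, the myopic policy chooses it and earns $\pi_k=k\Delta$.

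Sum (6) over $k$ and use $\Delta\sum_{l\ge0}K(l\Delta)\le\Delta+\sigma/2$. This gives $\sum_kw_k\ge T^2/(\sigma+2\Delta)$, which exceeds $e\kappa$ for large $n$. The premium versions then give $F_n(\kappa)\ge\kappa$, so $t_n/\pi_n\ge\kappa/T$. Let $T$ decrease to $\sqrt{\sigma e\kappa}$. □

### A.4 Proof of Theorem 4

*Proof.* Scale so that $\pi_n=1$. Let $\mu$ consist of a unit mass at 1 and a density $g$ on $(0,1)$. Define

$$J(\tau,s)=(1-s(1-\tau))^++\int_\tau^1(1-s(\theta-\tau))^+g(\theta)\,d\theta,\qquad\rho=1+\int_0^1\theta g(\theta)\,d\theta.$$

Suppose that $f_i(\rho)\le w_iB(\tau_i,s_i)$ for a function $B\le J$. Since $K(z)\ge(1-z)^+$, Lemma 2 gives $F_n(\rho)\le\rho$, and so $t_n\le\rho$.

In both parts, $B(\tau,\cdot)$ will be convex and at most 1. Then $B\le J$ holds at $\tau=1$ and at $s=0$. Because $J(\tau,\cdot)$ is affine on $[0,1/(1-\tau)]$, it remains to check $B\le J$ for $\tau<1$ and $s\ge1/(1-\tau)$.

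**(i) Upper bound.** Take $g(\theta)=\nu(1-\theta)$, where

$$\nu(z)=\frac{z+\delta}{z^2}e^{-1-\delta/z},\qquad\text{so that}\qquad z\nu(z)=\frac d{dz}\big(ze^{-1-\delta/z}\big).$$

Integration by parts gives $\int_0^1(1-z)\nu(z)\,dz=\int_0^1z^{-1}e^{-1-\delta/z}dz=E_1(\delta)/e=\delta$. Thus $\rho=1+\delta$. Since $\beta_i=0$, we may take $B(\tau,s)=e^{-s(1+\delta-\tau)}$.

Put $u=1-\tau$ and $y=u-1/s\in[0,u)$. After multiplication by $u-y$, the inequality $J\ge B$ becomes

$$\Psi_y(u):=\int_y^u(z-y)\nu(z)\,dz-(u-y)e^{-(u+\delta)/(u-y)}\ge0.$$

For $y=0$, it holds with equality. For $y>0$, let $\xi_1=(u+\delta)/u$ and $\xi_2=(u+\delta)/(u-y)>\xi_1$. Then

$$\Psi_y'(u)=\big(\xi_1^2e^{-\xi_1}-\xi_2^2e^{-\xi_2}\big)/\xi_2.$$

This is positive exactly when the logarithmic mean $(\xi_2-\xi_1)/\ln(\xi_2/\xi_1)$ exceeds 2. That mean decreases in $u$, because $\xi_1$ and $\xi_2$ do. Hence $\Psi_y'$ can change sign only from positive to negative. As $\Psi_y(y+)=0$, it suffices to prove $\Psi_y(1)\ge0$.

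Integrate by parts, substitute $z=1/(1+\xi)$, and put $X=(1-y)/y$. This gives $\Psi_y(1)=ye^{-1-\delta}\big(P(X)-Q(X)\big)$, where, with $d=\delta$,

$$P(X)=X\big(1-e^{-(1+d)/X}\big),\qquad Q(X)=\int_0^X\frac{e^{-d\xi}}{1+\xi}\,d\xi=e^d\big[E_1(d)-E_1(d+dX)\big].$$

The difference $P-Q$ increases in $d$, and $\delta>0.317$ because $E_1(0.317)>0.865>0.317e$. It therefore suffices to prove $P\ge Q$ for $d=0.317$. Both functions are increasing and concave.

The power series of $E_1$ gives $0.8652$, $0.2383$ and $0.0560$ at $d$, $3d$ and $6d$, to four decimals. With errors below $0.001$, we have

$$P(1)=0.732,\quad P(3)=1.066,\quad P(7)=1.201,\quad Q(\infty)=1.188,$$

$$Q(2)=0.861,\quad Q'(2)=0.177,\quad Q(5)=1.111,\quad Q'(5)=0.034.$$

We cover $X>0$ by four intervals.

- On $(0,1]$, $e^{-(1+d)/X}\le Xe^{-1-d}\le0.3X$. Hence $P(X)\ge X-0.3X^2\ge\ln(1+X)\ge Q(X)$.
- On $[1,3]$, the tangent to $Q$ at 2 is below $0.69$ at 1 and below $1.05$ at 3. By concavity, it lies between $Q$ and $P$.
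- On $[3,7]$, the tangent to $Q$ at 5 is below $1.05$ at 3 and below $1.19$ at 7. It also lies between $Q$ and $P$.
- On $[7,\infty)$, $P(X)\ge P(7)>Q(\infty)$.

**(i) Lower bound.** For $k<n$, let $\tau_k=k/n$, with $\tau_0=0$, and launch the fixed-quality product

$$f_k(\theta)=\frac1{n(1-\tau_{k-1})}\,e^{-(\theta-\tau_k)/(1-\tau_k)}.$$

Its $\tau_k$-design has markup 1 and attraction $(1-\tau_k)^{-1}-(1-\tau_{k-1})^{-1}$. The first $k$ attractions sum to $\tau_k/(1-\tau_k)$, so by induction $\pi_k=\tau_k$. Finally, launch $f_n(\theta)=e^{-(\theta-1)/n}$, which gives $\pi_n=1$. For $1<\rho<1+\delta$, as $n\to\infty$,

$$F_n(\rho)\to1+\int_0^1u^{-1}e^{-1-(\rho-1)/u}du=1+\frac{E_1(\rho-1)}e>\rho.$$

Hence $t_n>\rho$ for large $n$.

**(ii)** Drop the product index, and let $x_\theta$ maximize $\phi(\theta,\cdot)$. We claim that

$$\theta s(x_\theta)\ge\tau s(x_\tau)\quad\text{for }\theta>\tau. \tag{7}$$

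This is clear if $\beta=0$ or $x_\theta\le x_\tau$. Otherwise, put $H=s^2c'-s(1+\beta c)-\beta$. Direct differentiation and Assumption 1 give

$$s\,\frac{\partial\ln\phi}{\partial x}=\beta s\theta-H,\qquad H'=s(sc''-3\beta c')+\beta(1+\beta c)\ge0.$$

Since $x_\tau<x^+$ and $x_\theta>0$, the first-order conditions yield $\beta\tau s(x_\tau)\le H(x_\tau)\le H(x_\theta)\le\beta\theta s(x_\theta)$. This proves (7).

The function $\ln f$ is a maximum of affine functions and has subgradient $-s(x_\theta)$ at $\theta$. Integrating and using (7) gives $f_i(2)\le w_i(\tau_i/2)^{s_i\tau_i}$. We take $g(\theta)=1/\theta$, so that $\rho=2$, and $B(\tau,s)=(\tau/2)^{s\tau}$.

Let $s\ge1/(1-\tau)$ and $q=s\tau$, so that $\tau\le q/(1+q)$. We use the standard bounds $2y/(2+y)\le\ln(1+y)\le y/\sqrt{1+y}$ for $y\ge0$. First,

$$J=(1+q)\ln(1+1/q)-1\ge\frac1{1+2q}.$$

Second, with $z=(1+2q)^{-1/2}$,

$$-\ln B\ge q\ln(2+2/q)\ge q(\ln2+2z^2)\ge2qz\ge\ln(1+2q),$$

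because $2z-2z^2\le1/2<\ln2$. Hence $B\le J$. □

### A.5 Proof of Theorem 5

*Proof.* **(i)** Each $\ell_i$ is nonnegative and nonincreasing. Under Algorithm 2,

$$\sum_{i\in I_k}\ell_i(t_k)=\sum_{i\in I_k}f_i(t_k)=t_k-F_{k-1}(t_k)\ge t_k-t_{k-1}.$$

Therefore

$$L_n(t_n/2)\ge\sum_{k\le n:\ t_k\ge t_n/2}(t_k-t_{k-1})\ge t_n/2,$$

and so $\pi_n\ge t_n/2$.

**(ii)** Fix $n$ and $\epsilon\in(0,1)$. Let $S=\sqrt\kappa$, and let sensitivities lie in $[1/S,S]$. For $k\le n$, apply Lemma 1 with $\bar\theta=2^{n+1}$ to give product $k$ the basic version $e^{-S(\theta-2^k)}$ and the premium version $2^{k-1}e^{-\theta/S}$. Product $n+1$ has fixed quality, with $f_{n+1}(\theta)=2^ne^{-\theta/S}$.

Let $k\le n$ be the first epoch at which the policy's quality is not weakly dominated on $[0,\bar\theta]$ by the basic version. That quality is then weakly dominated by the premium version. If there is no such epoch, let $k=n+1$. In both regimes $\ell_i\le\phi_i(\cdot,x_i)$, so

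$$L_k(2^{k-1}+\epsilon)\le ne^{-S\epsilon}+2^{k-1}.$$

For large $S$, this gives $\pi_k\le2^{k-1}+\epsilon$.

If $k\le n$, then $F_k(2^k-\epsilon)\ge e^{S\epsilon}$, so $t_k\ge2^k-\epsilon$ for large $S$. If $k=n+1$, the premium versions give $F_k(\theta)\ge(2^{n+1}-1)e^{-\theta/S}$, so $t_k\ge2^{n+1}-1-\epsilon$ for large $S$.

The required size of $S$ depends only on $n$ and $\epsilon$. Every deterministic policy then has ratio at least

$$\min\Big\{\frac{2-\epsilon}{1+\epsilon},\ \frac{2^{n+1}-1-\epsilon}{2^n+\epsilon}\Big\},$$

which tends to 2 as $n\to\infty$ and $\epsilon\to0$. □
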